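# The optimal local cost of derivative-free equality constrained optimization, with and without individual constraint values

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many evaluations a deterministic method needs to solve a nonlinear program with $n$ variables and $m$ equality constraints from exact function values. The functions are $C^R$, with $R\ge4$ fixed, and the method starts near a solution satisfying the linear independence and second-order sufficient conditions. As the tolerance $\varepsilon$ tends to zero, the optimal count is a multiple of $\log\log(1/\varepsilon)$, and we estimate the multiplier as $n\to\infty$. Let $d=n-m$ and $N=n+d(d+1)/2$. If every constraint value is observed, the multiplier is $(1+o(1))N/\log(N/(d+1))$, uniformly in $m$. If only the objective and the Euclidean norm of the constraints are observed, it is of order $n^2/\log n$ for every $m$. The ratio is unbounded exactly when $d/n$ is not bounded away from zero, and it is asymptotic to $n/2$ for bounded $d$. When the objective and the constraint vector are evaluated separately, one inexact restoration method makes both counts optimal up to constant factors.

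**Keywords** Derivative-free · Nonlinear programming · Inexact restoration methods · Efficiency index · Lower bounds

**Mathematics Subject Classification** 65K05 · 90C30 · 90C56 · 90C60

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and only their values can be computed. We write $h(x)=\|c(x)\|$ for the infeasibility and put

$$d=n-m,\qquad N=n+\frac{d(d+1)}2 .$$

Derivative-free methods use constraints in two ways (see [13] for a survey). Some work only with the objective and one measure of infeasibility. Examples are an unconstrained solver applied to a quadratic penalty function and, for inequalities, the basic direct search filter and barrier methods [1,2]. We call access to $(f(x),h(x))$ the *pair model*. Other methods model each constraint, and we call access to $(f(x),c(x))$ the *vector model*.

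Echebest, Schuverdt and Vignau [10] gave a globally convergent method of the second kind. It combines inexact restoration [5,14] with the filter of Gonzaga, Karas and Vanti [11]. They ask whether some class of problems favors their method over other derivative-free methods. In their experiments, interpolated Jacobians saved objective evaluations while Broyden updates saved constraint evaluations. They suggest recomputing the Jacobian periodically and using a quadratic model.

We study the corresponding questions about all methods. How much is gained by observing each constraint? Can anything do better than periodic recomputation? Must objective evaluations be traded against constraint evaluations?

Our answers are local. They concern deterministic methods, exact values, $C^R$ data with $R\ge4$ fixed, and regular solutions. Reaching distance $\varepsilon$ then takes about $\kappa\log\log(1/\varepsilon)$ evaluations, where $e^{1/\kappa}$ is the R-order of convergence per evaluation. We prove that the best values of $\kappa$ in the two models satisfy, as $n\to\infty$ and uniformly in $m$,

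$$\kappa_{\rm vec}=(1+o(1))\,\frac{N}{\log\big(N/(d+1)\big)}, \tag{2}$$

$$(1-o(1))\,\frac{\max\{m,d\}^2}{2\log n}\le\kappa_{\rm pair}\le(1+o(1))\,\frac{n^2}{2\log n}. \tag{3}$$

The bounds in (3) agree asymptotically when $\min\{m,d\}=o(n)$ and always agree within a factor $4+o(1)$. Individual constraint values are therefore worth a factor of order $\min\{n,n^2/(d+1)^2\}$.

Formula (2) cannot be obtained by adding the costs of solving $m$ equations and minimizing in $d$ variables. For $d\sim n^\beta$ with $0<\beta<1/2$, that sum is asymptotic to $n/\log n$, whereas (2) gives $n/((1-\beta)\log n)$. The excess is the cost of locating the tangent space.

The closest earlier work concerns equations. Brent, Winograd and Wolfe [4] found the optimal order with memory in one variable, and Colbrook [6] recently proved the Kung–Traub conjecture on methods without memory. Brent [3] computed the efficiencies of several methods for systems, including that of Shamanskii [17], which reuses each Jacobian. Our algorithm takes this idea from [3,17]. It also iterates on variables and sensitivities together, as in Griewank and Faure [12].

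Query lower bounds are known for linear systems [7,16] and quadratic minimization [8,19]. Dorn et al. [8] use nested perturbations to get bounds of order $n\log(1/\varepsilon)$ for functions with Lipschitz gradient, and Xia and Yuan [18] treat global nonconvex complexity. These results do not determine the superlinear regime. We also nest perturbations. The main step is Lemma 3, which limits the *exponent* of the accuracy gained from slightly fewer than $N$ evaluations, even when the optimal value is known.

Section 2 gives the hypotheses and the algorithm. Section 3 proves the lower bounds. Section 4 derives the main theorems, and Section 5 discusses what remains open.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb B(z,\rho)$ is a closed ball.
- $J_g$ is the Jacobian of $g$, $\partial_v g$ is its block for the variables $v$, and $e_i$ is a coordinate vector.
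- Logarithms are natural. Blocks of size zero are omitted when $m=0$ or $d=0$.

## 2 Derivative-Free Inexact Restoration Algorithm

Fix an integer $R\ge4$. A problem with solution $x^*$ is *regular* if the following hold.

**General hypotheses:**

(H1) $f$ and $c$ are of class $C^R$.

(H2) $c(x^*)=0$ and $J_c(x^*)$ has rank $m$.

(H3) $x^*$ is a Karush–Kuhn–Tucker point, and the Hessian of the Lagrangian is positive definite on the null space of $J_c(x^*)$.

A *method* receives $n$, $m$, a point $x^0$ and a bound $\delta\ge\|x^0-x^*\|$, with $\delta>0$. It chooses each evaluation point as an arbitrary function of these data and all earlier answers. Let $T(\varepsilon)$ be the number of evaluations up to the first one within distance $\varepsilon$ of $x^*$. The *cost* of the run is

$$\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{\log\log(1/\varepsilon)} .$$

Nothing is lost by considering only evaluated points. A method can evaluate its current approximation after every $L$ evaluations, with $L$ as large as desired.

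A method *achieves* $\kappa$ if every regular problem has a $C^R$ neighborhood, taken on the unit ball about its solution, and a number $\delta_0>0$ such that all runs in that neighborhood with $\delta\le\delta_0$ cost at most $\kappa$. We define $\kappa_{\rm vec}(n,m)$ and $\kappa_{\rm pair}(n,m)$ as the infima of the achievable values.

Write $x=(u,v)\in\mathbb R^d\times\mathbb R^m$ with $\partial_vc(x^*)$ nonsingular. Suitable orthogonal coordinates are obtained from the singular vectors of one difference approximation of $J_c(x^0)$, or of $\nabla^2h^2(x^0)$. This is done once and does not affect the cost. Near $x^*$ the feasible set is a graph $v=w(u)$. The reduced objective $\bar f(u)=f(u,w(u))$ has a positive definite Hessian $H$ at $u^*$.

Let $F=h^2/2$ and define

$$g=c\quad\text{(vector model)},\qquad g=\nabla_vF=(\partial_vc)^Tc\quad\text{(pair model)}.$$

In both cases $g\in C^3$, the equation $g=0$ describes the feasible set near $x^*$, and $\partial_vg(x^*)$ is nonsingular. Put

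$$Z(x)=-(\partial_vg)^{-1}\partial_ug,\qquad \lambda(x)=-(\partial_vg)^{-T}\nabla_vf,\qquad Y_Z=\begin{bmatrix}I\\ Z\end{bmatrix}. \tag{4}$$

At feasible points,

$$\nabla\bar f(u)=Y_{Z(x)}^T\nabla f(x)=\nabla_uf(x)+\partial_ug(x)^T\lambda(x). \tag{5}$$

Also $H=Y_Z^T\nabla^2(f+\lambda^Tg)(x^*)Y_Z$ for $Z=Z(x^*)$ and $\lambda=\lambda(x^*)$.

Every derivative in the algorithm stands for a forward difference of first or second order. The second difference of $\varphi$ at $x$ along $y,y'$ with step $t$ is

$$t^{-2}\big[\varphi(x+ty+ty')-\varphi(x+ty)-\varphi(x+ty')+\varphi(x)\big].$$

In the pair model, $\lambda^Tg$ is the derivative of $F$ along $\tilde\lambda=(0,\lambda)$. Each of its partial derivatives is thus one second difference of $F$.

**Algorithm 1.** *Given $x$, $\delta$ and an integer $p\ge2$.*

**Step 1: Models.** Use the difference step $\delta$.

- 1.1 Compute $\nabla f(x)$ and $J_g(x)$. Let $B$ be the computed $\partial_vg(x)$, and obtain $Z$ and $\lambda$ from (4).
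- 1.2 *Vector model:* let $\widehat H$ be the matrix of second differences of $f+\lambda^Tc$ at $x$ along the columns of $Y_Z$.
- 1.3 *Pair model:* perform Step 2.1 once. Let $\widehat H$ be the matrix of second differences of $f+F/\delta$ at $x+\delta\tilde\lambda$ along the columns of $Y_Z$.

**Step 2: Inner iterations.** Repeat the following $2p$ times. Steps 2.1 and 2.2 always use the difference step $\eta=\delta^{p+1}$.

- 2.1 **Restoration phase.** Set $v\leftarrow v-B^{-1}g(x)$.
- 2.2 **Reduced gradient.**
  - *Vector model:* set $Z\leftarrow Z-B^{-1}J_g(x)Y_Z$ and then $\gamma=Y_Z^T\nabla f(x)$, differencing along the columns of $Y_Z$.
  - *Pair model:* set $\lambda\leftarrow\lambda-B^{-T}\nabla_v(f+\lambda^Tg)(x)$ and then $\gamma=\nabla_u(f+\lambda^Tg)(x)$.
- 2.3 **Optimization phase.** Set $u\leftarrow u-\widehat H^{-1}\gamma$.

**Step 3.** Set $\delta\leftarrow\delta^p$ and return to Step 1.

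**Lemma 1** *Assume (H1)–(H3). If $\delta$ is small enough and $\|x-x^*\|\le\delta$, one cycle of Algorithm 1 ends with $\|x-x^*\|\le\delta^p$. The threshold for $\delta$ is uniform in a $C^R$ neighborhood of the problem. The number of evaluations in a cycle is at most*

$$N+(4p+1)(d+1)\quad\text{(vector model)},\qquad \frac{n(n+1)}2+(2p+1)(3n+5)\quad\text{(pair model)}.$$

*Proof.* Constants in this proof depend on $n$, $p$, local $C^4$ bounds, $\|\partial_vc(x^*)^{-1}\|$ and $\|H^{-1}\|$.

After Step 1.1, the quantities $B,Z,\lambda$ are within $O(\delta)$ of their values at $x^*$. In the vector model this gives $\widehat H=H+O(\delta)$.

In the pair model, the restoration in Step 1.3 gives $\|v-w(u)\|=O(\delta^2)$. The sample points are $y+\delta\tilde\lambda$, where $(y-x)/\delta$ is a sum of at most two columns of $Y_Z$. Since $Z=J_w(u)+O(\delta)$, each such $y$ is within $O(\delta^2)$ of the feasible set, so $F(y)=O(\delta^4)$. By Taylor's formula,

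$$\frac{F(y+\delta\tilde\lambda)}\delta=\frac{F(y)}\delta+\lambda^Tg(y)+\delta\int_0^1(1-t)\,\tilde\lambda^T\nabla^2F(y+t\delta\tilde\lambda)\tilde\lambda\,dt .$$

The first term contributes $O(\delta)$ to a second difference. So does the last, because the integral has bounded $C^2$ norm in $y$. Hence $\widehat H=H+O(\delta)$ here too.

Now consider an inner iteration. Let $E_u=\|u-u^*\|$ and $E_v=\|v-w(u)\|$. Let $E_s$ be the distance from $Z$ to $Z(u,w(u))$ in the vector model, and from $\lambda$ to $\lambda(u,w(u))$ in the pair model. Suppose that $E=E_u+E_v+E_s=O(\delta)$, as is true initially.

Step 2.1 reduces $E_v$ to $O(\delta E+\eta)$. The identities

$$J_g(x)Y_Z=\partial_vg(x)\,(Z-Z(x)),\qquad \nabla_v(f+\lambda^Tg)(x)=\partial_vg(x)^T(\lambda-\lambda(x))$$

show that Step 2.2 reduces $E_s$ to $O(\delta E+\eta)$. By (5), $\gamma=\nabla\bar f(u)+O(\delta E+\eta)$. Step 2.3 therefore moves $u$ by $O(E_u+\delta E+\eta)$, and the new errors satisfy

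$$E_u^+=O(\delta E+\eta),\qquad E^+=O(E_u+\delta E+\eta).$$

Two inner iterations thus reduce $E$ to $O(\delta E+\eta)$. After $2p$ of them, $\|x-x^*\|=O(\delta^{p+1})\le\delta^p$.

In the vector model, Step 1 takes $N+d+1$ evaluations and an inner iteration takes at most $2d+2$. In the pair model, symmetry leaves $m(m+1)/2+md$ distinct entries in $J_g$, and $\widehat H$ has $d(d+1)/2$. Step 1 then takes at most $n(n+1)/2+2n+2$ evaluations. An inner iteration takes at most $(m+1)+(2m+2)+(2d+2)\le3n+5$. □

Each cycle increases $\log\log(1/\delta)$ by $\log p$. Algorithm 1 therefore achieves the count in Lemma 1 divided by $\log p$.

## 3 Lower bounds

In this section $C$ denotes constants that depend only on the dimensions and on fixed integer parameters. They may be very large, but only exponents will matter.

### 3.1 Polynomial problems

Let $\mathscr P$ be the span of $1$, the coordinates of $x=(u,v)$, and the products $u_iu_j$. Give it the Euclidean norm of the coefficients. We consider problems $P=(f,c)\in\mathscr P^{1+m}$ in a small fixed neighborhood of

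$$P^\circ=\big(\tfrac12\|u\|^2,\ v\big).$$

For such a problem, $\partial_vP$ is a constant matrix and the feasible set is the graph of a quadratic map $w$. For $\varphi\in\mathscr P$ write $\bar\varphi(u)=\varphi(u,w(u))$. Then $\bar f$ is quadratic, with Hessian $H$ close to $I$. The solution $x^*$ and the optimal value $\mu$ are smooth rational functions of $P$.

Define a subspace $V_0\subset\mathscr P$ and a linear map $D:\mathscr P\to\mathbb R^{d'}$, where $d'=\max\{d,1\}$, by

$$\begin{aligned}
V_0&=\{\varphi:\varphi(x^*)=0\},& D\varphi&=\nabla\bar\varphi(u^*)&&\text{if } d\ge1,\\
V_0&=\mathscr P,& D\varphi&=\varphi(x^*)&&\text{if } d=0 .
\end{aligned}$$

Each $\varphi\in V_0$ gives directions in which to vary $P$. A dot will denote the corresponding derivative.

*Type 0*, used only if $d\ge1$, is $\dot P=(\varphi,0)$. It leaves $w$ unchanged and changes $\bar f$ at the rate $\bar\varphi$. Thus

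$$\dot w=0,\qquad \dot u^*=-H^{-1}D\varphi,\qquad\dot\mu=\varphi(x^*)=0. \tag{6}$$

*Type $i$*, for $1\le i\le m$, is $\dot P=\varphi\,\partial_{v_i}P$. Differentiating $c(u,w(u))=0$ gives $\dot w=-\bar\varphi e_i$. The rate of change of $\bar f$ is then $\bar\varphi\,\partial_{v_i}f+\partial_vf\,\dot w=0$. Thus

$$\dot w=-\bar\varphi\,e_i,\qquad\dot u^*=0,\qquad\dot\mu=0. \tag{7}$$

We use four standard facts about semialgebraic sets and maps [9, Chs. 2, 3, 6, 7].

(S1) A set defined from semialgebraic sets by Boolean operations and quantifiers over real variables is semialgebraic.

(S2) A semialgebraic family of nonempty sets has a semialgebraic selection.

(S3) Outside a closed null set, a semialgebraic map on a cube is $C^1$ and a semialgebraic matrix function has locally constant rank.

(S4) In a semialgebraic family of functions on intervals, each function is $C^1$ and monotone between finitely many break points, whose number is bounded over the family.

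Let $Q(P_0,s)\subset\mathscr P^{1+m}$ be the cube with center $P_0$ and half-side $s$.

**Lemma 2** *Let $\psi_1,\dots,\psi_q$ be bounded semialgebraic functions of $(P,P_0,s)$, and let $b\ge1$. There is a constant $C'\ge1$, independent of $P_0$ and $s\in(0,1/2)$, such that*

$$\|\nabla_P\psi_i\|\le\Lambda\,(|\psi_i|+s^b)\quad(1\le i\le q),\qquad\Lambda=C's^{-1}\log(1/s),$$

*on a subset of $Q(P_0,s)$ of positive measure.*

*Proof.* By (S4) and boundedness, the integral of $|\partial_j\psi_i|/(|\psi_i|+s^b)$ along any segment of the cube parallel to the $j$th axis is $O(\log(1/s))$. By (S3) and Fubini's theorem, its average over the cube is $O(s^{-1}\log(1/s))$. Sum over $i,j$ and apply Markov's inequality. □

Fix an integer $k$ with $0\le k\le d$ and put

$$M=m+\frac{(d-k)(d-k+1)}2,\qquad a=\Big\lceil\frac{2M}{k+1}\Big\rceil+2. \tag{8}$$

We assume $M\ge1$.

**Lemma 3** *There is $s_0>0$ with the following property. Let $\|P_0-P^\circ\|\le s_0$ and $0<s\le s_0$. Consider any deterministic rule that is told the optimal value of an unknown $P\in Q(P_0,s)$ and then evaluates $P$ at $M$ adaptively chosen points. For some $P\in Q(P_0,s)$, all $M$ points are at distance greater than $s^a$ from $x^*(P)$.*

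*Proof.* Put $\tau=s^a$. Suppose that some rule *succeeds* for $(P_0,s)$, meaning that it evaluates within $\tau$ of $x^*(P)$ for every $P$ in the cube. We show that $s$ cannot be arbitrarily small.

*(i) Reduction to a semialgebraic rule.* A history of length $l$ is a list $(P_0,s,\mu,x^1,y^1,\dots,x^l,y^l)$, where $y^j$ is the answer at $x^j$. Call a history of length $M$ winning if every $P$ in the cube consistent with it has its solution within $\tau$ of some $x^j$. Call a shorter history winning if there is a next point for which every answer gives a winning history.

By (S1) these sets of histories are semialgebraic. By (S2) we can fix semialgebraic maps selecting such a next point, and selecting $0$ on other histories. If any rule succeeds for $(P_0,s)$, then $(P_0,s,\mu)$ is winning for every $\mu$, so the selected rule succeeds too. We use this rule from now on. Its points and answers are fixed semialgebraic functions of $(P,P_0,s)$.

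*(ii) Choice of the problem.* For $0\le l\le M-1$ let

$$V_l=\{\varphi\in V_0:\ \varphi(x^1)=\dots=\varphi(x^l)=0\}.$$

Let $\Pi_l$ be the orthogonal projector onto $V_l$, and put

$$A_l=D\Pi_l,\qquad \widetilde A_l=[\,A_l\ \ \tau I_{d'}\,].$$

Let $\mathscr E_l\subset\mathbb R^{d'}$ be the image of the unit ball under $\widetilde A_l$.

Apply Lemma 2, with $s^b=\tau^{d'}$, to all $d'\times d'$ minors of the $\widetilde A_l$ and to all coordinates of $x^*-x^j$, $1\le j\le M$, truncated to $[-1,1]$. Fix an interior point $P$ of the cube where the resulting estimates hold. By (S3) we may require that, near $P$, all the functions above are $C^1$. We may also require locally constant rank for the linear systems defining the $V_l$ and for the derivatives of the maps $P\mapsto(\mu,y^1,\dots,y^l)$.

We claim that for $\varphi\in V_l$ and a direction of any type,

$$\dot x^1=\dots=\dot x^{l+1}=0. \tag{9}$$

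The point $x^{j+1}$ is constant on the fibers of $P\mapsto(\mu,y^1,\dots,y^j)$. By the constant rank theorem, $\dot x^{j+1}=0$ whenever $\dot\mu,\dot y^1,\dots,\dot y^j$ vanish. We have $\dot\mu=0$ by (6) and (7). Moreover $\dot y^j=\dot P(x^j)+J_P(x^j)\dot x^j$, and $\dot P(x^j)=0$ for $j\le l$. Induction gives (9).

*(iii) Success makes the last ellipsoid small.* Some $j\le M$ has $\|x^*-x^j\|\le\tau$. Take $\varphi\in V_{M-1}$ with $\|\varphi\|\le1$. Use type $0$ if $d\ge1$, and type $1$ if $d=0$. By (9) and Lemma 2, $\|\dot x^*\|\le C\Lambda\tau$. By (6) or (7), $\|D\varphi\|\le C\|\dot x^*\|$. Hence

$$\|\widetilde A_{M-1}\|\le C\Lambda\tau. \tag{10}$$

*(iv) An undetected polynomial.* For $\nu\in\mathbb R^m$ and a symmetric $d\times d$ matrix $S$, define

$$\omega(x)=\nu^T(v-w(u))+\tfrac12(u-u^*)^TH^{1/2}SH^{1/2}(u-u^*).$$

Then $\omega\in V_0$ and $D\omega=0$. Consider the pairs $(\nu,S)$ with $\|\nu\|_\infty\le1$ and $\|S\|\le1$ that satisfy the $M-1$ homogeneous equations $\omega(x^j)=0$, $j<M$. They form a nonempty compact convex set. Choose an extreme point.

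We use the dimension count familiar from semidefinite programming [15]. Suppose that $\|\nu\|_\infty<1$ and that at most $k$ eigenvalues of $S$ equal $\pm1$. Then small changes of either sign in $\nu$, and in the block of $S$ on its other eigenvectors, preserve both norm bounds. These changes form a space of dimension at least $M$. A nonzero one satisfies the $M-1$ equations, contradicting extremality. So one of the following holds.

- (A) $|\nu_i|=1$ for some $i$.
- (B) One of $1,-1$ is an eigenvalue of $S$ with multiplicity at least $(k+1)/2$.

From now on $\omega\in V_{M-1}$ is a fixed polynomial, with $\|\omega\|\le C$. Use directions of type $i$ in case (A), and otherwise of type $0$. For $\varphi\in V_0$, formulas (7) and (6) give

$$\dot D\omega=KD\varphi,\qquad K=-\nu_iI\ \text{ in (A)},\qquad K=-H^{1/2}SH^{-1/2}\ \text{ in (B)}. \tag{11}$$

If $d\ge1$, the derivative of $\omega(x^*)$ vanishes as well. In (A) this holds because $\dot x^*=(0,-\varphi(x^*)e_i)=0$. In (B) it holds because $\dot w=0$ and $\nabla\bar\omega(u^*)=0$.

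In both cases $\|K\|\le C$, and $K^T$ has an eigenspace of dimension $r\ge(k+1)/2$ for one of the eigenvalues $\pm1$. Let the rows of $X$ be an orthonormal basis of it, so that $XK=\pm X$.

*(v) The effect of one evaluation.* Let $l\le M-2$ and $\varphi\in V_l$, with $\|\varphi\|\le1$. Let $G$ be the matrix of the system defining $V_{l+1}$. Its rows evaluate polynomials at $x^1,\dots,x^{l+1}$, and also at $x^*$ if $d\ge1$. By (9) and part (iv), $G\omega=\dot G\omega=0$. Since $G$ has constant rank, its pseudoinverse $G^+$ is differentiable. From $\Pi_{l+1}=I-G^+G$ we obtain $\dot\Pi_{l+1}\omega=0$. Hence, at $P$,

$$A_{l+1}\omega=0,\qquad\dot A_{l+1}\omega=KD\varphi. \tag{12}$$

Choose $d'$ columns of $\widetilde A_{l+1}$ whose determinant has the largest absolute value $\Delta$ at $P$. Call this submatrix $U$, and note that $\Delta\ge\tau^{d'}$. Let $\theta_j$ be the determinant obtained by replacing column $j$ of $U$ by $A_{l+1}\omega$.

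As a function of the problem, $\theta_j$ is a linear combination of maximal minors of $\widetilde A_{l+1}$ with constant coefficients bounded by $C$. Lemma 2 gives $|\dot\theta_j|\le C\Lambda\Delta$. By (12), $\dot\theta_j$ is the determinant of $U$ with column $j$ replaced by $KD\varphi$. Cramer's rule now gives $KD\varphi=U\zeta$ with $\|\zeta\|\le C\Lambda$, that is,

$$KD\varphi\in C\Lambda\,\mathscr E_{l+1}.$$

Since $\mathscr E_{l+1}$ contains the ball of radius $\tau$ and $\|K\|\le C$, it follows that $K\mathscr E_l\subset C\Lambda\,\mathscr E_{l+1}$. Applying $X$ gives

$$X\mathscr E_l\subset C\Lambda\,X\mathscr E_{l+1}. \tag{13}$$

*(vi) Comparison of volumes.* Let $\Gamma_l=X\widetilde A_l\widetilde A_l^TX^T$. By (13), $\Gamma_l\preceq(C\Lambda)^2\Gamma_{l+1}$. On the other hand,

$$\Gamma_l-\Gamma_{l+1}=XD(\Pi_l-\Pi_{l+1})D^TX^T$$

has rank at most one. At most one eigenvalue of $\Gamma_{l+1}^{-1}\Gamma_l$ therefore differs from $1$, and

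$$\det\Gamma_l\le(C\Lambda)^2\det\Gamma_{l+1}.$$

The polynomials $u_j-u_j^*$, or the constant $1$ if $d=0$, show that $\det\Gamma_0\ge1/C$. By (10), $\det\Gamma_{M-1}\le(C\Lambda\tau)^{2r}$. Thus

$$1\le C\Lambda^{M-1}(\Lambda\tau)^r .$$

Since $(M-1)/r\le a-2$, we obtain $1\le C\Lambda^{a-1}\tau\le Cs\,(\log(1/s))^{a-1}$. This is false for all sufficiently small $s$. □

**Remark 1** The factor $d+1$ in (2) comes from the dimension $r$. Each evaluation shrinks the ellipsoid in only one direction, by at most $C\Lambda$, but success requires it to become small in $r$ directions. In case (A), a single unresolved derivative with respect to $v$ obstructs all $d$ tangent directions at once.

### 3.2 Smooth problems

**Lemma 4** *Let $M,a$ be as in (8), let $R\ge4$ and let $\sigma>0$. For every method in the vector model, with fixed inputs, there is a regular problem $P$ with*

$$\|P-P^\circ\|_{C^R(\mathbb R^n)}\le\sigma,\qquad\|x^*\|\le\sigma,\qquad f(x^*)=0,$$

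*on which*

$$\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\log\log(1/\varepsilon)}\ge\frac{M}{\log((R+1)a)} .$$

*Proof.* Let $\chi$ be a smooth function equal to $1$ on $\mathbb B(0,1/2)$ and supported in $\mathbb B(0,1)$. Take $\rho_0$ small, and put $s_j=\rho_j^{R+1}$ and $\rho_{j+1}=s_j^a$.

We construct smooth problems $\mathcal P_j$ and polynomial problems $P_j$, with solution $z^j$ and optimal value $0$, such that:

1. $\mathcal P_j=P_j$ on $\mathbb B(z^j,\rho_j)$;
2. the first $jM$ evaluations of the method on $\mathcal P_j$ lie outside this ball.

Start with $\mathcal P_0=P_0=P^\circ$. Given stage $j$ and $P\in Q(P_j,s_j)$, let $\widehat P=P-(\mu(P),0)$ and consider

$$\mathcal P_j(x)+\chi\Big(\frac{x-z^j}{\rho_j}\Big)\big(\widehat P(x)-P_j(x)\big). \tag{14}$$

By property 2, the first $jM$ evaluations and answers on (14) do not depend on $P$. Each later answer can be computed from $\mu(P)$ and the value of $P$ at the same point. The next $M$ evaluations thus form a rule as in Lemma 3. Choose $P$ for which they all lie outside $\mathbb B(x^*(P),\rho_{j+1})$. Let $\mathcal P_{j+1}$ be (14), and put $P_{j+1}=\widehat P$ and $z^{j+1}=x^*(P)$.

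Since $|\mu(P)|\le Cs_j$, we have

$$\|P_{j+1}-P_j\|+\|z^{j+1}-z^j\|\le Cs_j,\qquad\|\mathcal P_{j+1}-\mathcal P_j\|_{C^R}\le Cs_j\rho_j^{-R}=C\rho_j .$$

For small $\rho_0$, all $P_j$ remain in the range of Lemma 3 and $\mathbb B(z^{j+1},\rho_{j+1})\subset\mathbb B(z^j,\rho_j/2)$. Both properties follow at stage $j+1$.

The problems $\mathcal P_j$ converge in $C^R$ to a problem within $\sigma$ of $P^\circ$, and the $z^j$ converge to a point $x^*$ with $\|x^*\|\le\sigma$. By $C^2$ convergence, $x^*$ is a regular solution with value $0$.

The limit agrees with $\mathcal P_j$ outside $\mathbb B(z^j,\rho_j)$, so its first $jM$ evaluation points are those of stage $j$. As $\|x^*-z^j\|\le\rho_j/2$, we get $T(\varepsilon)>jM$ for $\varepsilon\le\rho_j/2$. Finally, $\log\log(2/\rho_j)=j\log((R+1)a)+O(1)$. □

## 4 Optimality Results

All results concern deterministic methods with exact values under (H1)–(H3). Constants and $o(1)$ terms may depend on the fixed integer $R\ge4$, but not on $m$.

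**Theorem 1** *As $n\to\infty$, uniformly for $0\le m\le n$,*

$$\kappa_{\rm vec}(n,m)=(1+o(1))\,\frac{N}{\log(N/(d+1))}.$$

*Proof.* First note that

$$\frac N{d+1}=\frac n{d+1}+\frac d2\ge\sqrt{2n}-\frac12 .$$

Terms of size $O(\log\log n)$ are therefore negligible beside $\log(N/(d+1))$.

For the upper bound take $p=\lceil N/((d+1)\log n)\rceil$. By Lemma 1, a cycle uses $(1+o(1))N$ evaluations. Also $\log p\ge\log(N/(d+1))-\log\log n$.

For the lower bound, give the method $x^0=0$ and its threshold $\delta_0$ for $P^\circ$. Apply Lemma 4 with $\sigma$ small and $k=\lfloor d/\log n\rfloor$. Since $d^2\le2N$,

$$N\ge M\ge N-d-kd=(1-o(1))N.$$

Since $k+1\ge(d+1)/(2\log n)$,

$$\log((R+1)a)\le\log(N/(d+1))+O(\log\log n).$$

The two bounds agree. □

**Theorem 2** *As $n\to\infty$, uniformly for $0\le m\le n$,*

$$(1-o(1))\frac{\max\{m,d\}^2}{2\log n}\le\kappa_{\rm pair}(n,m)\le(1+o(1))\frac{n^2}{2\log n}.$$

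*Proof.* Lemma 1 with $p=\lceil n/\log n\rceil$ gives the upper bound.

For unconstrained problems in $q$ variables, the proof of Theorem 1 gives the lower bound $(1-o(1))q^2/(2\log q)$. By Lemma 4, it holds for functions arbitrarily close to $\|\cdot\|^2/2$ whose minimum value is zero. We use it with $q=\max\{m,d\}\ge n/2$.

If $q=d$, take $c(x)=v$ and let $f$ be a hard function of $u$. The value of $h$ gives no information, and the bound follows.

If $q=m$, take $f(x)=\|u\|^2/2$. For an unknown function $F$ on $\mathbb R^m$, answer the method with $h(u,v)=\sqrt{2\max\{F(v),0\}}$. This turns it into an unconstrained method for $F$, with one evaluation for each of its own. Choose a hard $F$ from Lemma 4 with smoothness $R+2$, and let $v^*$ be its minimizer. Define

$$W(v)=2\int_0^1(1-t)\nabla^2F\big(v^*+t(v-v^*)\big)\,dt,\qquad c(u,v)=W(v)^{1/2}(v-v^*).$$

The matrix function $W$ is $C^R$-close to $I$. Hence $(f,c)$ is regular, has solution $(0,v^*)$, and is arbitrarily $C^R$-close to $P^\circ$ on the unit ball. Because $F(v^*)=0$ and $\nabla F(v^*)=0$, Taylor's formula gives $\|c\|^2=2F$ everywhere. The simulated answers are therefore the true answers for $(f,c)$, and the bound follows. □

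The last step is the reason for revealing the optimal value in Lemma 3: a method always knows that the minimum of $h$ is zero. Dividing the estimates of the two theorems gives the value of observing each constraint.

**Corollary 1** *For large $n$, uniformly in $m$,*

$$\frac{\kappa_{\rm pair}}{\kappa_{\rm vec}}=\Theta\Big(\min\Big\{n,\frac{n^2}{(d+1)^2}\Big\}\Big).$$

*If $d=o(n)$, the ratio is asymptotic to $n^2\log(N/(d+1))/(2N\log n)$. In particular, it is asymptotic to $n/2$ for bounded $d$.*

### 4.1 Separate objective and constraint evaluations

Suppose now that $f$ and the vector $c$ can be evaluated separately. Define the *objective cost* as in Section 2 using only the evaluations of $f$, and the *constraint cost* using only those of $c$.

**Theorem 3** *Let $1\le m\le n-1$. One method simultaneously achieves*

$$\text{objective cost }O\Big(\frac{d^2}{\log(d+1)}\Big)\qquad\text{and}\qquad\text{constraint cost }O\Big(\frac N{\log n}\Big).$$

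*Each bound is optimal up to a constant factor, even if the other function is known and free to evaluate.*

*Proof.* Take $p=d+1$, and let $L\ge1$ be the largest integer with $d^2p^{L-1}\le2N$. We modify the vector version of Algorithm 1 so that $J_c$, and hence $B$, is computed only in the first of every $L$ cycles. The full gradient of $f$ and the multiplier $\lambda$ are never computed.

In cycle $i=0,\dots,L-1$ of such a group, the error in $B$ is $O(\delta^{1/q})$, where $q=p^i$. Repeating an update of $v$ or of $Z$ a total of $q$ times therefore contracts its error by $O(\delta)$, up to the differencing error $O(\eta)$. Make three changes.

1. In Step 1, obtain $Z$ by applying its update $q$ times to the last available value.
2. Obtain $\widehat H$ from second differences of $\bar f$ at $u$, with step $\delta$. Approximate each value of $\bar f$ by $2q$ restoration steps from the current $v$, followed by one evaluation of $f$.
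3. In Step 2, repeat each update of $v$ and of $Z$ a total of $q$ times.

The first change gives $Z$ an error $O(\delta)$. In the second, each value of $\bar f$ has error $O(\delta^3)$, so $\widehat H=H+O(\delta)$. The error analysis of Lemma 1 then applies unchanged.

A cycle uses $O(d^2)$ evaluations of $f$, which gives the objective cost. A group uses

$$n+1+O\big(d^2(1+p+\dots+p^{L-1})\big)=O(N)$$

evaluations of $c$ and increases $\log\log(1/\delta)$ by $L\log p$. Since $p^L\ge\max\{p,2N/d^2\}$, we have $p^{3L}\ge2Np^2/d^2\ge n$. This gives the constraint cost.

For the lower bounds, Lemma 4 with $k=0$ has $M=N-d\ge N/2$. It gives a cost $\Omega(N/\log(n+1))$ in all dimensions. For the objective cost, fix $c(x)=v$ and apply this to an unconstrained function of $u$. For the constraint cost, apply it to a problem $(\tilde f,\tilde c)$ with $n-1$ variables and $m-1$ constraints, written as

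$$\text{minimize } t\quad\text{subject to}\quad\tilde f(y)-t=0,\quad\tilde c(y)=0 .$$

This problem is regular and its objective is known. One evaluation of its constraints is equivalent to one evaluation of $(\tilde f,\tilde c)$. □

## 5 Conclusions

Near a regular solution, an inexact restoration method that periodically recomputes a constraint Jacobian and a reduced quadratic model is asymptotically optimal among deterministic methods in the vector model, including the leading constant. Up to constant factors, neither kind of evaluation has to be sacrificed for the other. Problems with $n-m=o(n)$ form a class on which modelling each constraint, as in [10], can beat every deterministic method that sees only $(f,h)$ by an unbounded factor in the worst case. This comparison does not cover augmented Lagrangian methods, whose multiplier updates read the vector $c$.

We have not determined the leading constant in the pair model when both $m$ and $n-m$ are proportional to $n$. Our lower bounds are proved for deterministic methods and each fixed finite smoothness order, and we make no claim for randomized methods or analytic data. Finally, Algorithm 1 relies on exact values and very small difference steps. How much of the gain survives at moderate accuracy, or with noise, is a separate question.
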